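\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\trans}[1]{#1^{\mathsf{T}}}
\newcommand{\lk}{\underline{\kappa}}
\newcommand{\uk}{\overline{\kappa}}

\begin{document}
\title{The Cost of Solving a Convex Projection by Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded convex projection onto $\R^m$ can be solved through an associated multi-objective problem, if the tolerance is adjusted by two multipliers found by Kov\'a\v{c}ov\'a and Rudloff. We ask whether this adjustment can be avoided and what it costs. For $m\ge2$ we show that a convex reduction which relates exact solutions on all bounded sets is linear up to a fixed summand, even if it uses auxiliary variables. With $m+k$ objectives and errors measured in the Euclidean Hausdorff distance, the smallest product of the two multipliers is exactly $\sqrt{\lceil m/k\rceil}$.

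Any product above one is paid for in the number of points. In fixed dimension, a projection inside the unit ball that has an $\epsilon$-solution with $N$ points can require order $N^{\lfloor m/2\rfloor}\log^{m-2}(1/\epsilon)$ points in the multi-objective problem, at every tolerance that guarantees the error $\epsilon$. This is the exact worst-case order for small $\epsilon$ and for $N$ between a constant and $\epsilon^{-\alpha}$, where $\alpha<1/2$ is fixed. For even $m\ge4$ and $N\ge\epsilon^{-(m-2)/4}$ we determine the worst case up to logarithmic factors, and it follows a different power law. For $m=4$ the two ranges meet, and the worst case is $\min\{N^2,N^{1/2}\epsilon^{-3/4},\epsilon^{-3/2}\}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}
Convex sets are often described in more variables than one is interested in. Reachable sets~\cite{SZC18} and parametrized vector optimization problems~\cite{KR22} are two examples. A convenient way to eliminate the extra variables is to pass the problem to a multi-objective solver. Two things then matter: how much accuracy is lost in the translation, and how many points the solver has to produce. The purpose of this paper is to give sharp lower bounds for both.

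We first recall what is known. For a convex set $S\subseteq\R^n\times\R^m$, the \textit{convex projection} is the problem
\begin{align}\label{CP}\tag{CP}
\text{compute } Y=\{y\in\R^m \mid \exists x\in\R^n:\ (x,y)\in S\}.
\end{align}
L\"ohne and Wei{\ss}ing~\cite{LW16} solve it for polyhedral $S$ by minimizing the $m+1$ objectives $Qy=(y,-\trans{\mathbf 1}y)$ over $S$. Kov\'a\v{c}ov\'a and Rudloff~\cite{KR22} prove that the two problems have the same exact solutions for every convex $S$. For approximate solutions they find sharp multipliers $\lk$ and $\uk$. An $\epsilon$-solution of~\eqref{CP} is a $\lk\epsilon$-solution of the multi-objective problem, and an $\epsilon$-solution of the latter is a $\uk\epsilon$-solution of~\eqref{CP}. Related tight bounds for Benson type algorithms are given in~\cite{LZS21}. Rescaling the objective trades one multiplier for the other, so the relevant quantity is their product, which we call the \textit{loss}. In the Euclidean norm the loss of $Q$ is $\sqrt{m(m^2+m-1)}$ under the solution concept of~\cite{LRU14}. Under the Hausdorff distance concept of~\cite{DLSW22}, the bounds of~\cite{KR22} give a loss of at most $m+1$.

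The sharpness of the multipliers leaves two ways to improve these results. The first is to choose another associated problem. We allow nonlinear objectives, auxiliary variables and additional convex constraints, but we require one fixed construction that relates exact solutions for all bounded $Y$, as $Q$ does. For $m\ge2$ this forces the objective to be linear up to a fixed summand (Theorem~\ref{thm_linear}). In the Euclidean Hausdorff distance the best loss with $m+k$ objectives is then exactly $\sqrt{\lceil m/k\rceil}$ (Theorem~\ref{thm_loss}). Thus $m+1$ can be improved to $\sqrt m$ without adding an objective, and the loss can be removed only with $2m$ or more objectives.

The second way is to accept the loss and to run the solver at a finer tolerance. One might hope that, in fixed dimension, this increases the number of points only by a constant factor. Our main result is that this fails for $m\ge3$ and for every linear objective with loss above one, including $Q$. Let $Y$ lie in the unit ball and have an $\epsilon$-solution with $N$ points. Consider all tolerances at which solving the multi-objective problem guarantees the error $\epsilon$ for this particular $Y$. For small $\epsilon$, the number of points needed at the best such tolerance has the worst-case order
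\[
N^{\lfloor m/2\rfloor}\log^{m-2}(1/\epsilon)\qquad\text{if } N_0\le N\le\epsilon^{-\alpha},
\]
where $N_0$ is a constant and $\alpha<1/2$ is fixed (Theorem~\ref{thm_small}). For even $m\ge4$ the worst-case order is, up to logarithmic factors,
\[
N^{2/m}\,\epsilon^{-(m-1)(m-2)/(2m)}\qquad\text{if }\epsilon^{-(m-2)/4}\le N\le\epsilon^{-(m-1)/2}
\]
(Theorem~\ref{thm_large}). The hard instances are polytopes. The bounds concern the output of the multi-objective problem. They do not apply to a subsequent thinning of this output, or to algorithms that work on~\eqref{CP} directly, such as those in~\cite{KR23}.

The closest earlier result on sizes is due to Agarwal, Phillips and Yu~\cite[Theorem 1.2]{APY10}. It concerns $\epsilon$-kernels, whose error is measured relative to the width and is comparable to the Hausdorff distance for well-rounded sets. They show that halving $\epsilon$ raises the optimal size from $N$ to at most
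\begin{align}\label{eq_APY}
O\big(\min\{N^{\lfloor m/2\rfloor}\log^{m-2}(1/\epsilon),\ \epsilon^{-(m-1)/2}\}\big).
\end{align}
They obtain the lower bound $\Omega(N^{\lfloor m/2\rfloor})$ by placing one point beyond each facet of a cyclic polytope. As far as we know, a logarithmic factor in the lower bound has been announced only for $m=3$, by the same authors. The upper bound in Theorem~\ref{thm_small} is essentially theirs, and Example~\ref{ex_small} builds on their construction. We show that the whole factor $\log^{m-2}(1/\epsilon)$ is necessary in every dimension, however slightly the tolerance is reduced. We also show that for $m\ge4$ and suitable $N$ the bound~\eqref{eq_APY} is too large by a power of $1/\epsilon$. For instance, for $m=4$ and $N=\epsilon^{-3/4}$ the correct power is $\epsilon^{-9/8}$ and not $\epsilon^{-3/2}$.

Section~\ref{sec_pre} fixes the notation and the solution concepts. Section~\ref{sec_assoc} describes the possible associated problems and their multipliers. Section~\ref{sec_size} contains the results on the size of solutions.

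\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
We fix $m\ge2$ and $p\in[1,\infty]$, and put $d=m-1$. The $p$-norm is $\|\cdot\|$, its closed unit ball in $\R^m$ is $B$, and $|\cdot|$ is the Euclidean norm. We write $h_C(u)=\sup_{y\in C}\langle u,y\rangle$ for the support function of a set $C$, $\#Z$ for the cardinality of $Z$, and $z^+,z^-\ge0$ for the positive and negative parts of a vector. Inequalities between vectors are componentwise. Three classical results will be used.
\begin{enumerate}
\item[(T)] Any $rk+1$ or more points of a $(k-1)$-dimensional affine space, repetitions allowed, can be split into $r+1$ classes whose convex hulls have a common point~\cite{Tve66}.
\item[(U)] For fixed $m$, a polyhedron in $\R^m$ with at most $N$ facets has $O(N^{\lfloor m/2\rfloor})$ vertices~\cite{McM70}.
\item[(BI)] For fixed $m$ and $0<\epsilon\le1$, every nonempty convex $Y\subseteq B$ has a subset $Z$ with $\#Z=O(\epsilon^{-d/2})$ and $Y\subseteq\conv Z+\epsilon B$~\cite{BI75}.
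\end{enumerate}

\subsection{Solution Concepts}
The set $Y$ is always nonempty, convex and bounded. All notions below depend on a feasible point $(x,y)$ only through $y$, so we omit $x$. Following~\cite{KR22}, a set $Z\subseteq Y$ is a \textbf{solution} of~\eqref{CP} if $Y\subseteq\cl\conv Z$. A finite set $Z\subseteq Y$ is a \textbf{finite $\epsilon$-solution} of~\eqref{CP} if $Y\subseteq\conv Z+\epsilon B$.

We call $A\in\R^{q\times m}$ \textbf{admissible} if $Ay\ge0$ holds only for $y=0$. Such a matrix is injective and not surjective, so $q\ge m+1$. It defines the problem
\begin{align}\label{MO}\tag{MO}
\min Ay\ \text{ with respect to }\le_{\R^q_+}\ \text{ subject to } y\in Y,
\end{align}
in which every feasible point is a minimizer. A finite set $Z\subseteq Y$ is a \textbf{finite $\epsilon$-solution} of~\eqref{MO} if
\begin{align}\label{eq_sol}
\cl(A[Y]+\R^q_+)\subseteq\conv A[Z]+\R^q_++\epsilon D.
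\end{align}
In the \textbf{directional concept} of~\cite{LRU14}, $D=\{-c\}$ for a fixed unit vector $c>0$. In the \textbf{Hausdorff concept} of~\cite{DLSW22}, $D$ is the unit ball of $\R^q$. Unless we specify the concept, our statements hold for both.

\section{Associated Multi-Objective Problems}\label{sec_assoc}
\subsection{Relation of Exact Solutions}
A \textbf{reduction} is a convex set $R\subseteq\R^m\times\R^q$ such that each fibre $R(y)=\{z\mid(y,z)\in R\}$, $y\in\R^m$, is nonempty and bounded from below. It assigns to $Y$ the problem of minimizing $z$ subject to $y\in Y$ and $(y,z)\in R$. This covers any convex objective $\Gamma(y,t)$ with auxiliary variables $t$ and convex constraints on $(y,t)$: let $R$ consist of those $(y,z)$ for which $z\ge\Gamma(y,t)$ for some feasible $t$. For a nonempty set $Z\subseteq\R^m$ put
\[
\mathcal P(Z)=\cl\conv\Big(\bigcup_{y\in Z}R(y)+\R^q_+\Big).
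\]
Then $\mathcal P(Y)$ is the upper image of the assigned problem, and $\mathcal P(Z)=\mathcal P(Y)$ says that the feasible points over $Z$ form an infimizer.

\begin{definition}
A reduction is \textbf{faithful} if, for every bounded convex $Y$ and every nonempty $Z\subseteq Y$, the set $Z$ is a solution of~\eqref{CP} if and only if $\mathcal P(Z)=\mathcal P(Y)$.
\end{definition}
The graph of $Q$ is faithful by~\cite{KR22}. Note that $R$ may not depend on $Y$ or on a bound for $Y$.

\begin{theorem}\label{thm_linear}
For every faithful reduction there is an admissible matrix $A$ such that $\mathcal P(\{y\})=\{Ay\}+\mathcal P(\{0\})$ for all $y\in\R^m$. Moreover, a finite set $Z\subseteq Y$ satisfies $\mathcal P(Y)\subseteq\mathcal P(Z)+\epsilon D$ if and only if it is a finite $\epsilon$-solution of~\eqref{MO}.
\end{theorem}
\begin{proof}
For $w\ge0$ let $\phi_w(y)=\inf_{z\in R(y)}\langle w,z\rangle$. This function is finite and convex in $y$. It is superadditive and positively homogeneous in $w$. The set $\mathcal P(Z)$ determines, and is determined by, the numbers $\inf_Z\phi_w$, $w\ge0$. We use two facts from~\cite[Section 8]{Roc70}. A finite convex function that is bounded above on a line is constant on all parallel lines, and the directions along which it is affine form a subspace.

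The endpoints of a segment solve~\eqref{CP} for that segment. Hence $\phi_w$ attains its minimum over any segment at an endpoint, and its superlevel sets are convex. If $\phi_w$ is not constant, then for a suitable $t$ the sets $\{\phi_w<t\}$ and $\{\phi_w\ge t\}$ are nonempty, convex and complementary. The first then contains an open half-space. So in all cases the subspace $H_w$ of directions along which $\phi_w$ is constant has dimension at least $m-1$.

Let $V$ be the subspace of directions along which all $\phi_w$ are affine. Take $w^0>0$ and $w\ge0$, and choose $t>0$ with $w^0-tw\ge0$. Then $t\phi_w+\phi_{w^0-tw}\le\phi_{w^0}$. On a line with direction in $H_{w^0}$ the left-hand side is bounded above and hence constant, so both of its convex summands are affine. Therefore $H_{w^0}\subseteq V$.

Suppose that $V\ne\R^m$. Then $H_{w^0}=V$ for all $w^0>0$, and $V$ contains some $v\ne0$ because $m\ge2$. Superadditivity and the definition of the infimum give $\phi_w=\lim_{s\downarrow0}\phi_{w+s\mathbf 1}$. So every $\phi_w$ is constant on the segment $[0,v]$. This means $\mathcal P(\{0\})=\mathcal P([0,v])$, contrary to faithfulness.

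Thus $\phi_w(y)=\langle u(w),y\rangle+\phi_w(0)$ for some $u(w)\in\R^m$. By superadditivity, the linear function with gradient $u(w+w')-u(w)-u(w')$ is bounded below, so it vanishes. Hence $u$ is additive and positively homogeneous, that is, $u(w)=\trans Aw$ for a matrix $A$. This gives the formula for $\mathcal P(\{y\})$. If $Av\ge0$, then again $\mathcal P(\{0\})=\mathcal P([0,v])$, so $v=0$.

Finally, $\mathcal P(Y)\subseteq\mathcal P(Z)+\epsilon D$ means that $\inf_Y\phi_w\ge\min_Z\phi_w-\epsilon h_D(-w)$ for all $w\ge0$. The term $\phi_w(0)$ cancels, and what remains is equivalent to~\eqref{eq_sol}.
\end{proof}

\subsection{Relation of Approximate Solutions}
In view of Theorem~\ref{thm_linear} we consider only problem~\eqref{MO} from now on. Put
\[
L=\{y\in\R^m\mid Ay\in D+\R^q_+\}.
\]
This is a closed convex neighbourhood of the origin. It is compact, since its recession cone is trivial by admissibility. The right-hand side of~\eqref{eq_sol} is closed, so~\eqref{eq_sol} is equivalent to
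\begin{align}\label{eq_L}
Y\subseteq\conv Z+\epsilon L.
\end{align}
Consequently the multipliers of $A$ are
\[
\lk=\min\{t>0\mid B\subseteq tL\},\qquad \uk=\min\{t>0\mid L\subseteq tB\}.
\]
The instances $Y=[0,y]$, $Z=\{0\}$ show that no smaller values are valid. The \textbf{loss} of $A$ is $\Lambda=\lk\,\uk\ge1$. It equals one exactly when $L$ is a multiple of $B$.

\begin{theorem}\label{thm_loss}
Let $p=2$ and $k\ge1$, and use the Hausdorff concept. The smallest loss of an admissible matrix with $m+k$ rows is $\sqrt{\lceil m/k\rceil}$.
\end{theorem}
\begin{proof}
Here $L=\{y\mid |(Ay)^-|\le1\}$, so $\lk$ and $\uk$ are the best constants in
\begin{align}\label{eq_gauge}
|y|/\uk\le|(Ay)^-|\le\lk|y|.
\end{align}
Let $r=\lceil m/k\rceil$, so that $q=m+k\ge rk+1$. By Stiemke's theorem of the alternative there is $w>0$ with $\trans Aw=0$. Choose $G\in\R^{k\times q}$ with first row $\trans w$ whose kernel is the range of $A$. After dividing the $i$-th column by $w_i$, the columns lie in an affine space of dimension $k-1$. By (T) there are nonzero vectors $z^0,\dots,z^r\ge0$ with disjoint supports and $Gz^0=\dots=Gz^r$. Let $z^0$ be the longest, and choose $y$ with
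\[
Ay=z^0-\tfrac1r(z^1+\dots+z^r).
\]
Then $|(Ay)^-|\le|z^0|/\sqrt r$ and $|(-Ay)^-|=|z^0|$. Applying~\eqref{eq_gauge} to $y$ and $-y$ gives $\Lambda\ge\sqrt r$.

For the converse we may assume $k\le m$, since zero rows can be added. Split the coordinates into $k$ nonempty blocks of size at most $r$. Map a block of size $l$ isometrically onto $\{z\in\R^{l+1}\mid\trans{\mathbf 1}z=0\}$. Such a $z$ has at most $l$ negative entries, so $|z^+|\le\trans{\mathbf 1}z^+=\trans{\mathbf 1}z^-\le\sqrt r\,|z^-|$. The same holds for $-z$. Summing over the blocks gives $\frac1{r+1}|y|^2\le|(Ay)^-|^2\le\frac r{r+1}|y|^2$. So $A$ is admissible and $\Lambda\le\sqrt r$.
\end{proof}

The lower bound measures the asymmetry of $L$. It is an analogue of the bound $m/k$ of Gluskin and Litvak~\cite{GL08} for the asymmetry of polytopes with $m+k$ vertices. Under the directional concept, $L$ is a polytope with at most $m+k$ facets. For $p=2$ and $k\le m$ the best loss then has order $m/\sqrt k$, by Tikhomirov's theorem~\cite{Tik15} applied to the polar of $L$.

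The next section assumes $\Lambda>1$. This holds for every admissible $A$ under the directional concept if $1<p<\infty$, because $B$ is then not a polytope. It holds under the Hausdorff concept with $p=2$ whenever $q<2m$. It also holds for every $p$ in the setting of~\cite{KR22}, that is, for $A=Q$ and $c=\mathbf 1/\|\mathbf 1\|$.

\section{Size of Solutions}\label{sec_size}
\subsection{Definitions and Main Results}
Fix an admissible $A$ and a solution concept. The signs $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide positive factors that depend only on $m$, $p$, $A$ and $D$.

\begin{definition}
Let $\nu(Y,\epsilon)$ be the smallest size of a finite $\epsilon$-solution of~\eqref{CP}. A tolerance $\delta>0$ is \textbf{safe} for $(Y,\epsilon)$ if every finite $\delta$-solution of~\eqref{MO} is a finite $\epsilon$-solution of~\eqref{CP}. Let $\nu_A(Y,\epsilon)$ be the smallest size of a finite $\delta$-solution of~\eqref{MO}, taken over all safe $\delta$, and put
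\[
M(N,\epsilon)=\sup\{\nu_A(Y,\epsilon)\mid Y\subseteq B\text{ convex},\ \nu(Y,\epsilon)\le N\}.
\]
\end{definition}
The tolerance $\epsilon/\uk$ is always safe, but we also admit larger tolerances that happen to be safe for the given $Y$. Every finite $(\epsilon/\Lambda)$-solution of~\eqref{CP} is a finite $(\epsilon/\uk)$-solution of~\eqref{MO}. Hence
\begin{align}\label{eq_sandwich}
\nu(Y,\epsilon)\le\nu_A(Y,\epsilon)\le\nu(Y,\epsilon/\Lambda).
\end{align}
In particular, no additional points are needed if $\Lambda=1$. In the following statements, $\epsilon_0>0$ is a sufficiently small and $N_0$ a sufficiently large constant, both depending only on $m$, $p$, $A$ and $D$.

\begin{theorem}\label{thm_small}
Let $\Lambda>1$ and $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item If $N\ge N_0$ and $N^2\epsilon\le\epsilon_0$, then $M(N,\epsilon)\gtrsim N^{\lfloor m/2\rfloor}\log^{m-2}\big(1/(N^2\epsilon)\big)$.
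\item For all $N\ge1$, $M(N,\epsilon)\lesssim N^{\lfloor m/2\rfloor}\log^{m-2}(1/\epsilon)$.
\end{enumerate}
\end{theorem}
The two bounds have the same order when $N\le\epsilon^{-\alpha}$ for a fixed $\alpha<1/2$. For $m\ge3$ they show that $\nu_A$ is not bounded by any function of $\nu$ alone.

\begin{theorem}\label{thm_large}
Let $\Lambda>1$, $m\ge4$ and $0<\epsilon\le\epsilon_0$. Put $\Phi=N^{2/m}\epsilon^{-(m-1)(m-2)/(2m)}$.
\begin{enumerate}
\item If $m$ is even and $\epsilon^{-(m-2)/4}\le N\le\epsilon^{-(m-1)/2}$, then $M(N,\epsilon)\gtrsim\Phi$.
\item For all $N\ge1$, $M(N,\epsilon)\lesssim\Phi\log^{2m-1}(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The function $M$ is nondecreasing in $N$, and $M\lesssim\epsilon^{-(m-1)/2}$ by (BI) and~\eqref{eq_sandwich}. For $m=4$ the two theorems therefore combine as follows.

\begin{corollary}
Let $m=4$ and $\Lambda>1$. For $N\ge N_0$ and all $\epsilon$ below a constant,
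\[
1\lesssim\frac{M(N,\epsilon)}{\min\{N^2,\ N^{1/2}\epsilon^{-3/4},\ \epsilon^{-3/2}\}}\lesssim\log^7(1/\epsilon).
\]
\end{corollary}

We prove the upper bounds for the right-hand side of~\eqref{eq_sandwich}. For any $\lambda>1$, the objective $(y,-\lambda y)$ has loss $\lambda$ under the Hausdorff concept. So both theorems remain true with $\nu(Y,\epsilon/\lambda)$ in place of $\nu_A(Y,\epsilon)$, which is the form comparable to~\eqref{eq_APY}. We do not determine the power law for $\epsilon^{-1/2}<N<\epsilon^{-(m-2)/4}$ when $m\ge6$ is even, or for $\epsilon^{-1/2}<N<\epsilon^{-(m-1)/2}$ when $m\ge5$ is odd.

\subsection{Examples}
The lower bounds come from two examples. In both we take many points on the boundary of a polytope and raise them by $\epsilon$ in a direction in which $L$ is thin. The projection can ignore these points, while the multi-objective problem cannot. The next lemma isolates this step. Points of $\R^m$ are written as $(x,t)\in\R^d\times\R$.

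\begin{lemma}\label{lem_raise}
Let $\Lambda>1$. There is $\theta\in(0,1)$, and for each $C_0\ge1$ there is $\eta\in(0,1)$, with the following property. Let $0<\tau\le1$, let $X\subseteq\R^m$ be a finite set of points of Euclidean norm at most $C_0$, and let $U\subseteq\conv X$ be finite. Assume that for each $b\in U$ there is an affine function $f_b$ with $\partial f_b/\partial t=1$, $|\nabla f_b|\le C_0$ and
\begin{align}\label{eq_fb}
f_b(b)=0,\qquad f_b\le\theta\tau\ \text{ on }X,\qquad f_b\le\theta\tau-\tau\ \text{ on }U\setminus\{b\}.
\end{align}
Then $M(\#X+2,\eta^2\tau)\ge\#U/(m+1)$.
\end{lemma}
\begin{proof}
The set $K=L/\uk$ is a proper subset of $B$ and touches its boundary. So there are vectors $u,u'$ and points $v\in B$, $v'\in K$ with
\[
h_K(u)<h_B(u)=\langle u,v\rangle=1,\qquad h_K(u')=h_B(u')=\langle u',v'\rangle=1.
\]
Fix $\theta\in(0,1)$ with $(1+\theta)h_K(u)<1-\theta$. Since $u'$ is not a positive multiple of $u$, there is a point $a$ with $\|a\|=1/2$ and $\langle u,a\rangle<0<\langle u',a\rangle$. Fix a linear bijection $T:\R^d\to u^\perp$ and put
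\[
\Psi(x,t)=\eta Tx+\eta^2tv,\qquad \epsilon=\eta^2\tau,\qquad a'=a+(1+\theta)\epsilon v'.
\]
For $b\in U$ let $\hat b=\Psi b+\epsilon v$. Our instance is
\[
Y=\conv\mathcal V,\qquad \mathcal V=\Psi[X]\cup\{a,a'\}\cup\{\hat b\mid b\in U\}.
\]
Let $u_b$ be the gradient of the affine function $F_b=\eta^2f_b\circ\Psi^{-1}$. As $\eta\to0$, we have $u_b\to u$, $F_b(0)\to0$ and $a'\to a$, and the points of $\mathcal V\setminus\{a,a'\}$ tend to $0$. For given $C_0$ the convergence is uniform in $\tau$, $X$, $U$ and $f_b$. We can therefore fix $\eta$ such that $Y\subseteq B$, the point $a$ maximizes $\langle u',\cdot\rangle$ on $\mathcal V\setminus\{a'\}$, and for all $b$
\[
F_b(a)\le0,\qquad F_b(a')\le0,\qquad (1+\theta)h_K(u_b)<1-\theta.
\]
Together with~\eqref{eq_fb} this gives $F_b(\hat b)=\epsilon$ and $F_b\le\theta\epsilon$ on $\mathcal V\setminus\{\hat b\}$.

The set $\Psi[X]\cup\{a,a'\}$ is a finite $\epsilon$-solution of~\eqref{CP}, so $\nu(Y,\epsilon)\le\#X+2$. The set $\mathcal V\setminus\{a'\}$ is not one, as the functional $u'$ shows. By~\eqref{eq_L} it is nevertheless a finite $\delta$-solution of~\eqref{MO} for all $\delta\ge(1+\theta)\epsilon/\uk$. These tolerances are thus unsafe.

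Now let $Z$ be a finite $\delta$-solution of~\eqref{MO} for a safe $\delta$. Then $Y\subseteq\conv Z+(1+\theta)\epsilon K$. By Carath\'eodory's theorem, $Z\subseteq\conv\mathcal V'$ for some $\mathcal V'\subseteq\mathcal V$ with $\#\mathcal V'\le(m+1)\#Z$. If some $\hat b$ were missing from $\mathcal V'$, we would obtain
\[
\epsilon=F_b(\hat b)\le\theta\epsilon+(1+\theta)\epsilon\,h_K(u_b)<\epsilon.
\]
Hence $\#U\le(m+1)\#Z$.
\end{proof}

In both examples $C_0$ depends only on $m$, and we set $\tau=\epsilon/\eta^2$. The first one proves Theorem~\ref{thm_small}(1). It starts from a join of polygons, a standard polytope with many facets. Inside each facet it places points whose barycentric coordinates, one excepted, have a constant product.

\begin{example}\label{ex_small}
Let $r=\lfloor m/2\rfloor$, $r'=m-r$ and $s\ge1$ an integer. Write the coordinates of $\R^m$ as $(\alpha_1,\dots,\alpha_{r'-1},\xi_1,\dots,\xi_r,t)$ and put $\alpha_{r'}=1-\sum_{j<r'}\alpha_j$. For $1\le j\le r$ and $0\le i\le s$ let $z_{j,i}$ be the point with
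\[
\alpha_j=1,\qquad \xi_j=i/s,\qquad t=-(i/s)^2,
\]
at which all other $\alpha$'s and $\xi$'s vanish. The set $X$ consists of these points and, if $m$ is odd, the origin.

For $(i_1,\dots,i_r)\in\{0,\dots,s-1\}^r$ let $\sigma\subseteq X$ consist of all $z_{j,i_j}$ and $z_{j,i_j+1}$ and, if $m$ is odd, the origin. It has $m$ elements, which we call $z_0,\dots,z_d$. The affine function
\[
\chi=-t+\sum_{j=1}^r\Big(\frac{i_j(i_j+1)}{s^2}\alpha_j-\frac{2i_j+1}{s}\xi_j\Big)
\]
vanishes on $\sigma$, and $s^2\chi(z_{j,i})=(i-i_j)(i-i_j-1)$. Consider also the functions $s\xi_j-i_j\alpha_j$ and $(i_j+1)\alpha_j-s\xi_j$ for $j\le r$, together with $\alpha_{r'}$ if $m$ is odd. At $z_{j,i}$ the two functions with index $j$ take the values $i-i_j$ and $i_j+1-i$, and the others vanish. So they can be labelled $\lambda_0,\dots,\lambda_d$ with $\lambda_k(z_k)=1$ and $\lambda_k(z_l)=0$ for $l\ne k$, and
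\begin{align}\label{eq_gap}
s^2\chi\ge2\quad\text{and}\quad|\lambda_k|\le s^2\chi\qquad\text{on }X\setminus\sigma.
\end{align}

Let $\mu=\theta/m$, and let $J\ge d$ be an integer with $2\tau s^2\le\mu^J$. For positive integers $e_1,\dots,e_d$ with sum $J$ put $\beta_k=\mu^{e_k}$ and $\beta_0=1-\sum_{k\ge1}\beta_k$. Since $\beta_0\ge1/m$, all these weights are at least $\mu^J$. Define
\[
b=\sum_{k=0}^d\beta_kz_k,\qquad f_b=-\chi+\mu\tau\sum_{k=1}^d\Big(1-\frac{\lambda_k}{\beta_k}\Big).
\]
Let $U$ be the set of these points $b$, over all $\sigma$ and all $(e_1,\dots,e_d)$. Clearly $f_b(b)=0$ and $\partial f_b/\partial t=1$. The gradient of $f_b$ is bounded in terms of $m$, because this is true of $\nabla\chi$ and $\nabla\lambda_k/s$, and $\tau/\beta_k\le s^{-2}$.

We check the two inequalities in~\eqref{eq_fb}. On $\sigma$ we have $f_b\le d\mu\tau\le\theta\tau$. On $X\setminus\sigma$, \eqref{eq_gap} and $d\mu\le1$ give
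\[
f_b\le\theta\tau-\chi+\tau\mu^{-J}s^2\chi\le\theta\tau-\chi/2\le\theta\tau-s^{-2}.
\]
A point $b'$ built from another set $\sigma'$ has weight at least $\mu^J$ on some point of $X\setminus\sigma$. Hence $f_b(b')\le\theta\tau-\mu^Js^{-2}\le\theta\tau-\tau$. A point $b'$ built from the same $\sigma$ and other exponents has $e'_k<e_k$ for some $k$, as the sums agree. Then $\beta'_k/\beta_k\ge1/\mu$, and again $f_b(b')\le\theta\tau-\tau$. In particular, all the points are distinct, and
\[
\#X\le r(s+1)+1,\qquad \#U=s^r\binom{J-1}{m-2}.
\]
Given $N\ge N_0$ with $N^2\epsilon\le\epsilon_0$, take $s=\lfloor(N-3)/r\rfloor-1$ and the largest permitted $J$. Then $\#X+2\le N$, $s\gtrsim N$, $J\ge2m$ and $J\gtrsim\log(1/(N^2\epsilon))$. Lemma~\ref{lem_raise} now gives Theorem~\ref{thm_small}(1).
\end{example}

The second example proves Theorem~\ref{thm_large}(1). It repeats a small join many times along a paraboloid. Erickson~\cite{Eri03} uses arrays of translated copies in a similar way to build large Delaunay triangulations.

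\begin{example}
Let $m=2l+2$ with $l\ge1$, so that $d=2l+1$, and let $s,n\ge1$ be integers. Consider the points $(0,\xi,0)$ and $(s,0,\xi')$ of $\R\times\R^l\times\R^l$, where $\xi,\xi'\in\{1,\dots,s\}^l$. For each pair $(\xi,\xi')$ the two points have the same distance $\rho$ from
\[
o=\Big(\frac{s^2+|\xi|^2-|\xi'|^2}{2s},\ \xi,\ \xi'\Big).
\]
The function $|x-o|^2-\rho^2$ equals $|\tilde\xi-\xi|^2$ at $(0,\tilde\xi,0)$ and $|\tilde\xi-\xi'|^2$ at $(s,0,\tilde\xi)$. So it is at least $1$ at all points other than the chosen two. The radius $\rho$ and the Euclidean norms of $o$ and of the points are at most $ms$. Take the $n^d$ translates of this configuration by the vectors in $4ms\{0,\dots,n-1\}^d$. A point of another copy has distance at least $2ms$ from $o$, so the function is at least $1$ there too.

Now divide all points, centres and radii by $sn$. Let $X$ be the image of the points under $x\mapsto(x,-|x|^2)$. Let $U$ consist of the midpoints $b$ of the lifted pairs, over all copies, and put
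\[
f_b(x,t)=t+2\langle o,x\rangle-|o|^2+\rho^2.
\]
On $X$ this equals $\rho^2-|x-o|^2$. It vanishes on the pair and is at most $-(sn)^{-2}$ on the rest of $X$. So~\eqref{eq_fb} holds whenever $2\tau(sn)^2\le1$. The points and gradients are bounded in terms of $m$, and
\[
\#X=2s^ln^d,\qquad \#U=s^{2l}n^d.
\]
Define positive reals $\tilde s,\tilde n$ by $\tilde s\tilde n=\epsilon^{-1/2}$ and $\tilde s^l\tilde n^d=N$. The assumed range of $N$ says that $\tilde s,\tilde n\ge1$. Take $s=\lceil\eta\tilde s/8\rceil$ and $n=\lceil\eta\tilde n/8\rceil$. The ratios $s/\tilde s$ and $n/\tilde n$ are at most $1$. For $\epsilon\le(\eta/8)^4$ one of them is at most $\eta/4$. Therefore $\#X+2\le4s^ln^d\le N$ and $2\tau(sn)^2\le1$. Finally,
\[
\#U\gtrsim N\tilde s^{\,l}=N\big(\epsilon^{-d/2}/N\big)^{l/(l+1)}=\Phi,
\]
and Lemma~\ref{lem_raise} gives Theorem~\ref{thm_large}(1).
\end{example}

\subsection{Upper Bounds}
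Fix a convex $Y\subseteq B$ and put $\epsilon'=\epsilon/\Lambda$. By~\eqref{eq_sandwich} it suffices to bound $\nu(Y,\epsilon')$. Both bounds increase with $N$, so we may take $N=\nu(Y,\epsilon)$. Then $N\lesssim\epsilon^{-d/2}$ by (BI).

We need a small set $Z\subseteq Y$ with $h_Z\ge h_Y-\epsilon'$ on the boundary of $[-1,1]^m$. This is enough, since $h_B\ge1$ there. The $2m$ facets of the cube can be treated separately, and by symmetry we consider only the vectors $(x,1)$ with $x\in[-1,1]^d$. Write
\[
\ell_y(x)=\langle y,(x,1)\rangle,\qquad h=\sup_{y\in Y}\ell_y,\qquad \Omega=[-2d-8,2d+8]^d.
\]
The first lemma treats a simplex on which $h$ is almost affine. Its proof uses geometric rounding, as for the approximate Pareto sets of~\cite{PY00}.

\begin{lemma}\label{lem_refine}
Let $\Delta\subseteq\Omega$ be a $d$-simplex, $\ell$ an affine function and $\delta\ge\epsilon$, and assume $\ell-\delta\le h\le\ell$ on $\Delta$. Then there is $Z\subseteq Y$ with $\#Z\lesssim(\delta/\epsilon)^d\log^{d-1}(1/\epsilon)$ and $\max_{z\in Z}\ell_z\ge h-\epsilon'$ on $\Delta$.
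\end{lemma}
\begin{proof}
Let $x_0,\dots,x_d$ be the vertices of $\Delta$ and put $\gamma=\epsilon'/(6\delta)$. For $y\in Y$ the numbers $c_j(y)=\ell(x_j)-\ell_y(x_j)+\delta$ lie between $\delta$ and $2\delta+O(1)$. For each $k$ choose an index $k'\ne k$. Partition $Y_k=\{y\in Y\mid c_k(y)\le3\delta\}$ according to the integers $\lfloor\log_{1+\gamma}(c_j(y)/\delta)\rfloor$, $j\ne k'$. There are $O(1/\gamma)$ values for $j=k$ and $O(\log(1/\epsilon)/\gamma)$ values for each of the other $d-1$ indices. From each nonempty class select a point at which $c_{k'}$ is within a factor $1+\gamma$ of its infimum over the class. The selected points form a set $Z$ of the required size. For every $y\in\bigcup_kY_k$ it contains a point $z$ with $c_j(z)\le(1+\gamma)c_j(y)$ for all $j$.

Let $x=\sum_jt_jx_j$ be a convex combination, and choose $y\in Y$ with $\ell_y(x)\ge h(x)-\epsilon'/2$. Then $\sum_jt_jc_j(y)\le3\delta$, so $y\in Y_k$ for some $k$. The corresponding $z$ satisfies $\ell_y(x)-\ell_z(x)=\sum_jt_j(c_j(z)-c_j(y))\le3\gamma\delta=\epsilon'/2$.
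\end{proof}

It remains to cover $[-1,1]^d$ by few such simplices. Let $\ell_1,\dots,\ell_N$ be the functions $\ell_y$ of a finite $\epsilon$-solution of~\eqref{CP}. Then $0\le h-\max_{i\le N}\ell_i\lesssim\epsilon$ on $\Omega$. To keep the cells below bounded, append the $2d$ functions $\pm(d+1)x_k-(2d+5)$, where $x_k$ now denotes a coordinate. Write $g_i=\nabla\ell_i$ for $i\le N'=N+2d$. For $\zeta\in\R^{N'}$ let
\[
f=\max_{i\le N'}(\ell_i+\zeta_i),
\]
and call $i$ \textit{active} at $x$ if it attains the maximum. We call $\zeta$ \textit{generic} if at every $x$ the gradients of the active indices are affinely independent. An affine dependence among active gradients forces a nontrivial affine equation on $\zeta$. So all $\zeta$ outside finitely many hyperplanes are generic. A \textit{node} is a point of $\Omega$ with $d+1$ active indices, and $V(\zeta)$ is the number of nodes.

\begin{lemma}\label{lem_cells}
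If $\zeta$ is generic and $\|\zeta\|_\infty\le1$, then there is $Z\subseteq Y$ with $\max_{z\in Z}\ell_z\ge h-\epsilon'$ on $[-1,1]^d$ and
\[
\#Z\lesssim V(\zeta)\,(1+\|\zeta\|_\infty/\epsilon)^d\log^{d-1}(1/\epsilon).
\]
\end{lemma}
\begin{proof}
For $i\le N$ we have $|\ell_i(x)|\le d\|x\|_\infty+1$, while the maximum of the appended functions is $(d+1)\|x\|_\infty-2d-5$. So the cells $\{x\mid i\text{ is active at }x\}$, $i\le N$, cover $[-1,1]^d$ and lie in $\Omega$. By genericity each nonempty cell is a simple $d$-polytope whose vertices are nodes. Its barycentric subdivision has $d!$ simplices per vertex, and each node lies in at most $d+1$ cells. This gives at most $(d+1)!\,V(\zeta)$ simplices. On each of them $f$ is affine and $|h-f|\le\|\zeta\|_\infty+O(\epsilon)$. Now apply Lemma~\ref{lem_refine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_small}(2)]
Take a generic $\zeta$ with $\|\zeta\|_\infty\le\epsilon$. The nodes give distinct vertices of the epigraph of $f$, so $V(\zeta)\lesssim N^{\lfloor m/2\rfloor}$ by (U). The claim follows from Lemma~\ref{lem_cells}.
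\end{proof}

For Theorem~\ref{thm_large}(2) we choose $\zeta$ at random and sort the nodes by shape. Let $\sigma$ be a $d$-simplex in $\R^d$ with a chosen base vertex. Let the columns of $G$ be the edge vectors leaving that vertex, and let $b_1\ge\dots\ge b_d>0$ be the singular values of $G$. The \textit{weight} of $\sigma$ is
\[
\omega(\sigma)=\frac{\det(\Id+G\trans G)}{|\det G|}=\prod_{k=1}^d\Big(b_k+\frac1{b_k}\Big).
\]
To a set $I$ of $d+1$ indices with affinely independent gradients we assign the simplex $\sigma_I=\conv\{g_i/\sqrt\epsilon\mid i\in I\}$, based at the smallest index, and its matrix $G_I$. The weight of a node is that of $\sigma_I$, where $I$ is its active set. The simplices of distinct nodes have disjoint interiors. Indeed, if $g/\sqrt\epsilon$ is interior to the simplex of a node $x$, then $x$ is the unique minimizer of $f-\langle g,\cdot\rangle$.

The next two lemmas bound the number of nodes of large and of small weight. Random exponential shifts are a familiar tool for building partitions, see~\cite{MPX13}. We use their logarithms, as in the Gumbel-max method of sampling.

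\begin{lemma}\label{lem_random}
Let $\zeta_i=-\epsilon\log E_i$, where the $E_i$ are independent exponential random variables with mean one. Then the expected total weight of the nodes is $O(\epsilon^{-d/2})$.
\end{lemma}
\begin{proof}
Almost surely $\zeta$ is generic. Put $w_i(x)=\exp(\ell_i(x)/\epsilon)$ and $\pi_i=w_i/\sum_jw_j$. The active set at $x$ is $I$ exactly when, for some $t>0$, we have $E_i=tw_i(x)$ for $i\in I$ and $E_j>tw_j(x)$ for $j\notin I$. The map $(x,t)\mapsto(tw_i(x))_{i\in I}$ is injective, as one sees by taking logarithms. Its Jacobian determinant has absolute value $\epsilon^{-d/2}|\det G_I|\,t^d\prod_{i\in I}w_i$. So $I$ is the active set of a node with probability
\[
\epsilon^{-d/2}|\det G_I|\int_\Omega\int_0^\infty t^de^{-t\sum_jw_j}\prod_{i\in I}w_i\,dt\,dx
=d!\,\epsilon^{-d/2}|\det G_I|\int_\Omega\prod_{i\in I}\pi_i\,dx.
\]
The expected total weight is therefore
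\begin{align}\label{eq_weight}
d!\,\epsilon^{-d/2}\int_\Omega\sum_I\det(\Id+G_I\trans{G_I})\prod_{i\in I}\pi_i\,dx.
\end{align}
The convex function $F=\epsilon\log\sum_jw_j$ has gradient $\sum_i\pi_ig_i$ and Hessian $\sum_i\pi_iv_i\trans{v_i}$, where $v_i=(g_i-\nabla F)/\sqrt\epsilon$. Let $\Gamma_J\ge0$ be the Gram determinant of $(v_i)_{i\in J}$, with $\Gamma_\emptyset=1$. The Cauchy--Binet formula gives $\det(\Id+\sum_ia_iv_i\trans{v_i})=\sum_J\Gamma_J\prod_{i\in J}a_i$ for $a_i\ge0$. The columns of $G_I$ are differences of the $v_i$, so $2d\sum_{i\in I}v_i\trans{v_i}-G_I\trans{G_I}$ is positive semidefinite. Hence the integrand in~\eqref{eq_weight} is at most
\[
(2d)^d\sum_I\sum_{J\subseteq I}\Gamma_J\prod_{i\in I}\pi_i\le(2d)^d\sum_J\Gamma_J\prod_{i\in J}\pi_i=(2d)^d\det(\Id+\nabla^2F).
\]
Here we used $\sum_{I\supseteq J}\prod_{i\in I\setminus J}\pi_i\le(\sum_i\pi_i)^{d+1-\#J}=1$. The map $x\mapsto x+\nabla F(x)$ is injective by convexity, and it sends $\Omega$ into a cube whose size depends only on $d$. Thus $\int_\Omega\det(\Id+\nabla^2F)\,dx\lesssim1$.
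\end{proof}

\begin{lemma}\label{lem_count}
Let $d\ge3$ and $W\ge2$. Consider a family of $d$-simplices in $\R^d$ with disjoint interiors, with weights at most $W$, and with vertices in a set of $N'$ points. It has $O(N'W^{(d-1)/2}\log^2W)$ members.
\end{lemma}
\begin{proof}
For each simplex $\sigma$ choose a longest edge. Let $s$ be its length, and let $t\le s$ be the largest distance of a vertex from the line through it. The matrix $G$ maps the standard simplex onto a translate of $\sigma$. It stretches lengths by at most $b_1$ and areas by at most $b_1b_2$. So $s\le2b_1\le2W$ and $st\le2b_1b_2\le2W$. From $\det(\Id+G\trans G)\ge\max\{1,b_1^2b_2\}$ we obtain
\begin{align}\label{eq_vol}
\vol\sigma\gtrsim\max\{1,s^2t\}/W.
\end{align}
Every vertex projects orthogonally into the longest edge. Hence $\sigma$ lies in the cylinder of radius $t$ around that edge, which has volume $O(st^{d-1})$. With~\eqref{eq_vol} this gives $t^{d-1}\gtrsim W^{-2}$. The simplices therefore fall into $O(\log^2W)$ classes of the form $s_0\le s<2s_0$, $t_0\le t<2t_0$.

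Fix a nonempty class. Its members have volume $\gtrsim v_0=s_0^2t_0/W$. Tile $\R^d$ by half-open cubes of side $2s_0$, and assign each member to a cube $C$ that contains one of its vertices. It then lies in the concentric cube of side $6s_0$. Let $n_C$ be the number of given points in this larger cube, so that $\sum_Cn_C\lesssim N'$. By comparing volumes, $O(s_0^d/v_0)$ members are assigned to $C$. There are also at most $n_C^2$ choices for the longest edge, and the cylinder of radius $2t_0$ around each holds $O(s_0t_0^{d-1}/v_0)$ members. The geometric mean of these two bounds is, up to a constant,
\[
n_C\,s_0^{(d+1)/2}t_0^{(d-1)/2}/v_0=n_C\,W(s_0t_0)^{(d-3)/2}\lesssim n_C\,W^{(d-1)/2}.
\]
Summing over the cubes and the classes proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_large}(2)]
Draw $\zeta$ as in Lemma~\ref{lem_random}. Each $E_i$ lies outside $[1/(8N'),8N']$ with probability at most $1/(4N')$. So with probability at least $3/4$,
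\[
\|\zeta\|_\infty\le\epsilon\log(8N')\lesssim\epsilon\log(1/\epsilon),
\]
which is at most $1$ for $\epsilon\le\epsilon_0$. By Markov's inequality, the total weight of the nodes is $O(\epsilon^{-d/2})$ with probability at least $1/2$. Fix a generic $\zeta$ with both properties. For $W\ge2$ there are $O(\epsilon^{-d/2}/W)$ nodes of weight above $W$, and Lemma~\ref{lem_count} bounds the others. Thus
\[
V(\zeta)\lesssim\epsilon^{-d/2}/W+NW^{(d-1)/2}\log^2W.
\]
Choose $W=2+(\epsilon^{-d/2}/N)^{2/m}$. Since $N\lesssim\epsilon^{-d/2}$, this has the order of its second summand, and we get $V(\zeta)\lesssim\Phi\log^2(1/\epsilon)$. Lemma~\ref{lem_cells} contributes a further factor $\log^{2d-1}(1/\epsilon)$, and $2d+1=2m-1$.
\end{proof}

\end{document}
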